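# The Start-Up of the Primal-Dual Algorithm on Random Complete Graphs: Sharp Asymptotics

Claude

*Autonomous unpublished manuscript*

The enhanced primal-dual algorithm for balanced network flows starts from a fractional optimum and needs one augmentation for every two odd cycles of this solution. We study this number for perfect matchings in $K_n$, $n$ even, with i.i.d. nonnegative costs whose density is positive and Lipschitz at zero. No augmentation is needed with probability $(2.1013\ldots+o(1))\,n^{-1/4}$, and the expected number of augmentations is $\frac18(\log\frac{3n}{16}+\gamma)+o(1)$. We also find the asymptotic probability of every fixed number of augmentations, and the limit law of the number of fractional vertices.

**Keywords:** balanced network flows; primal-dual algorithm; fractional matchings; odd cycles; average-case analysis

## 1. PRELIMINARIES

Fremuth-Paeger and Jungnickel [7] start their primal-dual (PD) algorithm from a symmetrized ordinary min-cost circulation. Related start-up procedures are due to Anstee [2] and to Derigs and Metz [4]. For a perfect matching problem on $n$ vertices, the start-up solves

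$$\text{minimize}\ \sum_e w_ex_e\quad\text{subject to}\quad x(\delta(u))=1\ \ \forall u,\qquad x\ge0 .$$

A basic solution consists of a matching and of disjoint odd cycles with values $\frac12$. Let $K$ be the number of these cycles in the optimum, and $r$ the number of their vertices. The PD algorithm then performs $K/2$ augmentations, as many as $n/6$ in the worst case. We ask what is left to do on a typical instance, and how often nothing is left.

Our answer (Theorem 7.1) holds for complete graphs of even order under the condition

**(C)** The costs are i.i.d. with a density $f$ on $[0,\infty)$ such that $f(0)>0$ and $f(w)=f(0)+O(w)$ as $w\downarrow0$.

This covers uniform and exponential costs. In particular, we show that

$$P(K=0)\sim\frac{4\,\Gamma(3/4)}{\Gamma(1/2)}\,(3n)^{-1/4}.$$

The closest earlier work concerns the optimal cost. Wästlund [12] computed its mean for a relaxation with loops, and Lucibello et al. [8] studied the relaxations with and without loops by the replica method. We know of no published theorem on the law of $K$. For stable roommates, where odd cycles are also the obstruction, a formula of the same shape was conjectured by Mertens [9], and the bound $n^{-1/17}$ was proved by Chin and Michelen [3]. We make no claim about that problem.

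Several ideas are borrowed. Loops and the probing of an instance by an extra vertex are used in [12]. Conditioning on an optimal basis goes back to [5]. For the bipartite problem, Mordant [11] obtained an exact dual density with independent exponential gaps, and Lemma 2.2 adapts this idea. The logistic function of Section 5 is familiar from [1, 10]. Here it has to be established for the few vertices on the odd cycles, which a local limit does not see.

Until Section 7, all costs are exponential with mean 1, and $n$ may have either parity. The **plain model** is the above LP, with probabilities $P^0$ and expectations $E^0$. In the **looped model** $(P,E)$, every vertex $u$ also has a loop, which covers $u$ once and counts as a cycle of length one. The dual constraints are $\pi_u+\pi_{u'}\le w_{uu'}$ and, for loops, $\pi_u\le w_u$. The primal optima are almost surely unique.

A permutation is called **odd-cyclic** if all its cycles have odd length. Let $h!\,\omega_h(s)$ count these permutations of $h$ elements, with weight $s$ for each cycle, so that $\sum_h\omega_h(s)z^h=(\frac{1+z}{1-z})^{s/2}$. Put $\omega_h:=\omega_h(1)$, and let $\omega_{h,j}$ be the coefficient of $s^j$. Then $\omega_{2i}=\omega_{2i+1}=\binom{2i}i4^{-i}$ and

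$$h\,\omega_h=\omega_{h-1}+\omega_{h-3}+\cdots.\tag{1}$$

Singularity analysis [6, Ch. VI] gives

$$\omega_h(s)\sim\frac{2^{s/2}h^{s/2-1}}{\Gamma(s/2)},\qquad \omega_{h,j}\sim\frac{(\frac12\log h)^{j-1}}{(j-1)!\,h},\tag{2}$$

uniformly for complex $s$ near 1, and for fixed $j\ge1$ with $h\equiv j$. All congruences are modulo 2, and $\gamma$ is Euler's constant.

**Observation 1.1.** *Mark $\sigma h$ of $h$ elements. As $h\to\infty$, uniformly in $\sigma$, a random odd-cyclic permutation fixes no marked element with probability $e^{-\sigma}+o(1)$. Given this event, its expected number of cycles is $\frac12(\log 8h+\gamma)-\sigma+o(1)$.*

**Proof.** By inclusion-exclusion, the weight of these permutations, divided by $h!$, is $\sum_i(-s)^i\binom{\sigma h}{i}\frac{(h-i)!}{h!}\omega_{h-i}(s)$. By (2) and dominated convergence, this is $(e^{-\sigma s}+o(1))\,\omega_h(s)$ near $s=1$. Take the value and the logarithmic derivative at $s=1$. ∎

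## 2. FRAMES

Let $G_N$ be the instance on the vertices $1,\dots,N$. We compare $G:=G_n$ with $G^+:=G_{n+1}$. Put $v:=n+1$ and $\ell:=n\,(\mathrm{opt}(G^+)-\mathrm{opt}(G))$.

A **cycle frame** on a vertex set $S$ is a system of disjoint odd cycles covering $S$. A **rooted frame** consists of disjoint odd cycles and a path, the **stem**, which together cover $S$. The stem leads from the **root** to a cycle vertex $z$, the **junction**, and meets the cycles only there. It may have length zero.

The incidence matrix of a frame has determinant $\pm2^c$, where $c$ counts the cycles other than loops. Hence there are unique potentials on $S$ which make all frame edges tight. We call the set of these potentials the **configuration** of the frame. A frame **occurs** if its potentials extend to a feasible dual which is tight on a perfect matching of the remaining vertices.

**Lemma 2.1.** *In both models, almost surely, exactly one cycle frame occurs, namely, the cycle system of the optimum. Exactly one frame rooted at $v$ occurs in $G^+$, and it has $n\pi_v=\ell$. The cycle through its junction belongs to exactly one of the optima of $G$ and $G^+$. Its other cycles are the remaining cycles of both.*

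**Proof.** The first statement is complementary slackness. A rooted frame supports a fractional perfect matching of $S$ and one of $S-v$. These alternate on the stem, and exactly one of them uses the junction's cycle as an odd cycle. If the frame occurs, they extend to the optima $x$ of $G^+$ and $x'$ of $G$, with a common optimal dual. So $n\pi_v=\ell$, and the frame is determined by $x$ and $x'$.

For existence, lower the demand at $v$ by $\epsilon$, and take a basis which is optimal for all small $\epsilon\ge0$. Each of its components contains one odd cycle, and the cycles of $x$ are among these. The solution changes, with alternating signs, on the path from $v$ to the cycle of its component and on this cycle. Decreasing edges are positive in $x$, so the decreasing path edges are matching edges.

If the path ends with a matching edge, the decreasing cycle edges match the rest of the cycle. Otherwise, the cycle edges at the end of the path decrease, and the cycle belongs to $x$. In both cases, the path, this cycle and the other cycles of $x$ form a frame which occurs. ∎

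We orient the stem towards $z$ and the cycles at random. The $2^c$ orientations cancel the Jacobian of the map from costs to potentials. Thus an oriented frame occurs in $G_N$ with potentials in $d\pi$ with probability

$$Q_N(\pi)\,d\pi,\tag{3}$$

provided that $\pi$ assigns positive costs to its edges. Here $Q_N(\pi)$ is $e^{-\mathcal E(\pi)}$ times the probability that the costs outside $S$ admit the required extension, and

$$\mathcal E(\pi):=\sum_{\{u,u'\}\subseteq S}(\pi_u+\pi_{u'})_++\sum_{u\in S}(\pi_u)_+ .$$

The last sum is absent in the plain model. What matters is that $Q_N$ does not depend on the frame.

Write $\pi\cup x$ for the configuration with an additional potential $x/n$. By Lemma 2.1, $\ell/n$ is the largest potential of $v$ which is compatible with an optimal dual of $G$. Hence, in the looped model,

$$Q_{n+1}(\pi\cup x)=Q_n(\pi)\,P(\ell\ge x\mid\pi)\le Q_n(\pi),\tag{4}$$

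where we condition on the configuration of the cycle frame of $G$. The inequality holds for all $\pi$.

**Lemma 2.2.** *In both models, $G_N$ ($N\ge4$) has an optimal dual whose ordered absolute values are stochastically dominated by the ordered values of $8\xi_1/N,\dots,8\xi_N/N$, with independent standard exponentials $\xi_i$. For $N=n+1$, it can be chosen so that its restriction to $G$ is optimal as well.*

**Proof.** Lower the last demand slightly, and then perturb all demands generically by much less. Take the dual of the unique optimal basis. By Lemma 2.1, it has the stated optimality properties.

Given the basis, its density is proportional to $e^{-\mathcal E(\pi)}$ on the set where all basic edges have positive cost. Condition also on the signs and on the order of decreasing $|\pi_u|$. Let the first $i$ vertices comprise $p_i$ positive and $q_i$ negative ones. The gaps between successive absolute values (ending with 0) are then independent exponentials with rates $p_i(N-q_i)$, or $p_i(N-q_i-1)$ in the plain model.

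The basis supports a fractional perfect matching, and its negative vertices are adjacent only to earlier positive ones. So $q_i\le p_i$, and the $i$th rate is at least $iN/8$. Finally, the gaps of $N$ ordered standard exponentials are independent with rates $1,\dots,N$. ∎

**Corollary 2.3.** *(a) Fix $T\ge0$. For all $G$ outside an event of probability $O(e^{-c(T)n})$, we have $P(\ell>-T\mid G)\ge\exp(-16e^{-T/8})$.*

*(b) If the event $A$ concerns an occurring frame and its potentials, then $P^0(A)\le e^{16}P(A)+O(e^{-cn})$.*

**Proof.** By Lemma 2.2 and Chernoff's bound, $\sum_u(\pi_u-T/n)_+\le16e^{-T/8}$ up to an exponentially unlikely event. If $w_{uv}>\pi_u-T/n$ for all $u$, then $\ell>-T$. This gives (a). For (b), add loops to a plain instance. If $w_u>\pi_u$ for all $u$, the same frame occurs. ∎

## 3. COUNTING FRAMES

Until Section 6, we work in the looped model. Fix a configuration $\pi$ on $S$ and list the vertices by decreasing **level** $t_u:=n|\pi_u|$. The letter $y$ always denotes a negative vertex. Frame edges join two positive vertices, or a negative vertex and an earlier positive one.

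Let $k(t)$ be the number of positive vertices minus the number of negative vertices with level greater than $t$. Put $h:=k(0)$, and call $k_y:=k(t_y)$ the **height** of $y$. We call $\pi$ **admissible** if all heights are at least 2, and then put

$$\beta:=\prod_yk_y(k_y-1),\qquad D_T:=\sum_{t_y>T}\frac1{k_y},\qquad D:=D_0 .$$

Deleting the loops and the arcs between positive vertices splits an oriented frame into **blocks**.

**Lemma 3.1.** *There are $\beta\,h!\,\omega_h$ oriented cycle frames on an admissible configuration, and none on the others. Given the blocks, they correspond to the odd-cyclic permutations of the $h$ blocks.*

**Proof.** Build the blocks in the order of the list. They are directed paths with a positive **entry** and **exit**. A positive vertex starts a new block. A negative vertex $y$ links the exit of one of the $k_y$ blocks to the entry of another, since closing a block would create an even cycle. In the end, there are $h$ blocks of odd size, and these must be arranged in cycles of odd length. ∎

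For example, the signs $+,+,-,+$ give $\beta=2$ and $h=2$. The two frames are the orientations of the triangle on the first three vertices, with a loop at the fourth.

Let $\mu_N$ be the law of the configuration of the cycle frame of $G_N$, with expectation $E_N$. By (3), it has density $Q_N\beta\,h!\,\omega_h$. We write $\nu_N[X]:=E_N[X/\omega_h]$, and $h(G)$ for the value of $h$ in $G$. Note that $h(G)\equiv n$.

For a nonempty admissible configuration, put

$$a(t):=\prod_{t_y>t}\Big(1-\frac1{k_y}\Big),\qquad a_0:=a(0),\qquad b(t):=\frac{a_0^2\,k(t)}{h\,a(t)}\le\frac{k(t)}h .$$

The **profile** is $\Phi(x):=b(x)$ for $x\ge0$, and $\Phi(x):=a(-x)$ for $x\le0$. The function $b$ does not change at negative vertices. Hence $\Phi$ decreases from 1 to 0, and it jumps at $x_u:=n\pi_u$ by

$$J_u=\frac{a_0^2}{h\,\Phi(-x_u)}.\tag{5}$$

Summing over the positive vertices shows that there are at most $h/a_0$ of them.

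For a prospective junction $z$, define

$$\begin{aligned}
g_z&:=h-1,&\rho_z&:=\prod_{t_y<t_z}\Big(1+\frac1{k_y}\Big)&&\text{if $z$ is positive,}\\
g_z&:=h-2,&\rho_z&:=\frac{k_z-2}{h-1}\prod_{t_y<t_z}\frac{k_y-2}{k_y-1}&&\text{if $z$ is negative,}
\end{aligned}$$

where the last expression is 0 for $h=1$. In the first case, $1\le\rho_z\le1/a_0$. In the second case, $\rho_z\le1$, because $k(t)-1$ is multiplied by $(k_y-2)/(k_y-1)$ at $y$ and increases elsewhere in the list. So the positive vertices contribute at least half of $\rho:=\sum_z\rho_z$, and

$$h\le\rho\le2e^{4D}h,\qquad |S|\le2\rho.\tag{6}$$

A rooted frame is **exceptional** if its root is negative and lies in the block of the junction.

**Lemma 3.2.** *Frames with a positive root exist only on admissible configurations. Let $\pi$ be admissible, $|S|\equiv n+1$ and $\eta\equiv n$. The number of oriented frames with junction $z$, any positive root, and $h(G)=\eta$ is*

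$$\beta\,(h-1)!\;\rho_z\;\omega_\eta\Big\lceil\frac{g_z+1+\eta}2\Big\rceil\tag{7}$$

*if $\eta\le g_z+1$, and zero otherwise. The same formula counts those with $h(G^+)=\eta$, for $\eta\equiv n+1$. The number of nonexceptional frames with a given negative root $y\ne z$ is (7) multiplied by*

$$\frac1{k'_y}\prod_{t_{y'}<t_y,\ y'\neq z}\Big(1+\frac1{k'_{y'}}\Big),\tag{8}$$

*where each $k'$ differs from the corresponding height by at most one.*

**Proof.** The block of $z$ has one exit and two entries, one for the stem and one for the cycle. Call the other blocks **ordinary**.

Before $z$, a negative vertex of height $k$ has $k(k-1)$ choices. A negative $z$ joins three blocks, in $k_z(k_z-1)(k_z-2)$ ways. After $z$, a negative vertex of height $k$ meets $m$ blocks, where $m=k$ if $z$ is positive and $m=k-1$ otherwise. It has $(m+1)(m-1)$ choices. We end with $g=g_z$ ordinary blocks, and the number of block systems is $\beta(h-1)!\,\rho_z/g!$.

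Now place $i_1$ ordinary blocks on the stem, an even number $i_2$ on the junction's cycle, and $i_3$ on other cycles. This can be done in $g!\,\omega_{i_3}$ ways. By parity, $h(G)=i_3$ if $i_3\equiv n$, and $h(G)=i_3+i_2+1$ otherwise. The same rule applies to $G^+$. For the value $\eta$, the first case contributes $g!\,\omega_\eta(\lfloor(g-\eta)/2\rfloor+1)$. The second contributes $g!\,\eta\,\omega_\eta$ by (1). This proves (7).

A negative root turns an ordinary block into a root block, which has an exit but no entry, and which must avoid the block of $z$. The number of the other blocks evolves as before.

- Before $z$, the root has $k$ choices, and a later negative vertex has $k^2$.
- After $z$, the root has $m-1$ choices, and a later negative vertex has $(m+2)(m-1)$.

The choices at $z$ and the final arrangements are unchanged. Division by the previous counts gives (8), with $k'=k-1$ before $z$ and $k'=m+1$ after $z$. ∎

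All vertices are equally likely to be the root. So (3), (7) and (8) give

$$\tfrac14\,\omega_\eta\,\nu_{n+1}[\rho;\,h>\eta]\le(n+1)\,P(h(G)=\eta,\ \ell>0)\le\omega_\eta\,\nu_{n+1}[\rho;\,h>\eta],\tag{9}$$

$$\tfrac18\,\omega_\eta\,\nu_{n+1}[\rho D_T;\,h>\eta]\le(n+1)\,P(h(G)=\eta,\ \ell<-T).\tag{10}$$

For the lower bounds, we have used positive junctions only.

## 4. A PRIORI BOUNDS

**Lemma 4.1.** *For $N\in\{n,n+1\}$:*

*(a) $E_Nh^2\le4N$ and $\mu_N(h=\eta)\le C\omega_\eta n^{-1/4}$.*

*(b) $\limsup_n n^{-3/4}\nu_N[\rho D_T]$ is finite for $T=0$ and tends to zero as $T\to\infty$.*

*(c) $\nu_N[\rho]=O(n^{3/4})$. If $\mu_N(\mathcal B_n)\to0$, then $\nu_N[\rho;\mathcal B_n]=o(n^{3/4})$.*

**Proof.** Since $n$ is arbitrary, it suffices to prove each statement for one of the two values of $N$. Sum the lower bound in (9) over $\eta$ and use (1). This gives $E_{n+1}[h\rho]\le4(n+1)$, and the first bound in (a) follows from (6).

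Take $\eta\in\{0,1\}$, so that $h>\eta$ excludes only the empty configuration. By (10), Corollary 2.3(a) and (9),

$$\nu_{n+1}[\rho D]\le C_1\nu_{n+1}[\rho]+o(1).$$

Hence the configurations with $D>2C_1$ carry at most half of $\nu_{n+1}[\rho]$, up to $o(1)$. On the others, $\rho/\omega_h\le Ch^{3/2}$. Thus $\nu_{n+1}[\rho]=O(n^{3/4})$.

Now (9) and Corollary 2.3(a) give the second bound in (a). Then (10) and Corollary 2.3(a) give (b). Finally, Hölder's inequality yields, for every $A$,

$$\nu_N[\rho;\mathcal B_n]\le\nu_N[\rho D]/A+C(A)\,(E_Nh^2)^{3/4}\mu_N(\mathcal B_n)^{1/4}.\qquad∎$$

In particular, $h/\sqrt n$ and $\sqrt n/h$ are tight. The next statement allows us to discard untypical frames even when we condition on a rare value of $h(G)$.

Let $\mu_n(\mathcal B_n)+\mu_{n+1}(\mathcal B_n)\to0$ and $\delta_n\to0$. Call the frame rooted at $v$ **bad** in the following cases:

- $v$ is positive and the configuration lies in $\mathcal B_n$.
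- The frame is exceptional.
- $v$ is negative, and the configuration without $v$ lies in $\mathcal B_n$ or has $k(t_v)\le\delta_nh$.

**Lemma 4.2.** *Uniformly in $\eta$, $P(h(G)=\eta,\text{ the frame is bad})=o(\omega_\eta n^{-1/4})$. Hence the frame is bad with probability $o(1)$.*

**Proof.** Positive roots are covered by (7) and Lemma 4.1(c). Roots with $\ell<-T$ contribute at most $Ce^{-T/8}\omega_\eta n^{-1/4}$ for large $n$, by Corollary 2.3(a) and Lemma 4.1(a).

Suppose that the stem has length zero. For a given root, there are $\beta(h-1)!\,\omega_\eta$ such frames. They contribute at most $\omega_\eta\nu_{n+1}[2\rho/h]/n$, which is negligible by Lemma 4.1(c).

In the remaining case, $-T\le\ell<0$, and deleting $v$ leaves a frame of $G$ with a positive root of level greater than $t_v$. Apply (4), and apply (7) with $G$ in the role of $G^+$. If the shortened frame has its configuration in a set $\mathcal B$, the contribution is at most

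$$(T/n)\,\omega_\eta\,\nu_n[\rho;\mathcal B].$$

This settles $\mathcal B=\mathcal B_n$. The original frame is exceptional iff the shortened one has $i_1=0$. The count in Lemma 3.2 then replaces $\nu_n[\rho;\mathcal B]$ by at most $\nu_n[\rho/h]+\nu_n[\rho;\,\eta\le h\le\eta+1]$. This is $o(n^{3/4})$, uniformly in $\eta$.

If $i_1\ge1$, the root is uniform among the entries of the $g\ge h-2$ ordinary blocks. At most $k(t_v)+1$ of these have level greater than $t_v$. So the condition $k(t_v)\le\delta_nh$ costs a factor $O(\delta_n+1/h)$.

Let $T\to\infty$. For the last statement, sum over $\eta\le M\sqrt n$ and let $M\to\infty$. ∎

## 5. THE PROFILE

The constants depend on the limit of $\Phi$. We compute it by inserting one potential into a configuration, as in the Georgii-Nguyen-Zessin formula for point processes.

**Lemma 5.1.** *Let $u$ range over the vertices whose removal leaves an admissible configuration. For every test function $\varphi$,*

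$$E_{n+1}\sum_uJ_u\,\varphi(\pi,x_u)=\frac{n+1}n\,E_n\int P(\ell\ge x\mid\pi)\,I(\pi,x)\,\varphi(\pi\cup x,x)\,dx,$$

*where, with $t=|x|$,*

$$I=\begin{cases}\displaystyle a(t)\,\frac{\omega_{h+1}}{\omega_h}\prod_{t_y<t}\frac{k_y^2}{k_y^2-1},&x>0,\\[3mm] \displaystyle a(t)\,\frac{(k(t)-1)_+}{h}\,\frac{\omega_{h-1}}{\omega_h}\prod_{t_y<t}\Big(1-\frac2{k_y}\Big)\le2b(t),&x<0.\end{cases}$$

**Proof.** By symmetry, take $u=v$ and apply (4). The insertion changes $h$ and all later heights by $\pm1$. The factor $I$ is the resulting ratio of the counts $\beta\,h!\,\omega_h$, multiplied by the jump (5) in the new configuration. ∎

Call a sequence of random configurations **regular** if

- they are admissible with probability tending to one, and $h/\sqrt n$, $\sqrt n/h$ and $D$ are tight;
- for every $\delta_n\to0$, the sum of $1/k_y$ over all $y$ with $k_y\le\delta_nh$ tends to zero in probability.

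Then $1/a_0$ and $|S|/h$ are tight, and $\Sigma:=\sum_yk_y^{-2}\to0$ in probability.

**Lemma 5.2.** *The configurations of $G$, of $G^+$, and of the frame rooted at $v$ are regular.*

**Proof.** If $h\ge\epsilon\sqrt n$, then $\rho/\omega_h\ge c(\epsilon)n^{3/4}$. So Lemma 4.1(b) shows that $D$ is tight under $\mu_N$, and that $D_T$ is small in probability for large $T$.

For the levels up to $T$, Lemma 5.1 bounds the expected sum of $J_y$ over the vertices with $k_y\le\delta_nh$ by $O(\delta_nT)$. Since $J_y\ge a_0/k_y$, this proves regularity for $G^+$, and thus also for $G$.

By Lemma 4.2, regularity passes to the rooted frame after removing its root, if this is negative. Restoring the root changes $h$ and the heights by at most one. It adds a vertex whose height exceeds any prescribed $\delta_nh$ with high probability. So regularity is preserved. ∎

Fix a configuration with small $\Sigma$, a junction, and either a negative root or the condition that the root is positive. In a random nonexceptional frame, the choices of Lemma 3.2 are successively uniform. At a negative vertex of height $k$:

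1. a given free entry is used with probability $1/k+O(k^{-2})$;
2. a given one-vertex block is used with probability $2/k+O(k^{-2})$, and one of two such blocks with probability $4/k+O(k^{-2})$;
3. a given block is used with probability $O(1/k)$, and two given blocks merge with probability $O(k^{-2})$.

At the junction and at the root, the errors in 1 and 2 are $O(1/k)$, which is harmless. The same estimates hold for cycle frames.

**Lemma 5.3.** *Let $\Phi_G$, $\Phi_{G^+}$ and $\Phi_*$ be the profiles of $G$, $G^+$ and the rooted frame.*

*(a) Given the configuration of the rooted frame, the probability of $\ell\ge x$ differs from $\Phi_*(x)$ by $o(1)$ in probability.*

*(b) The three profiles differ uniformly by $o(1)$ in probability.*

**Proof.** By Lemma 4.2, we may ignore exceptional frames.

(a) The factors (8) telescope. Relative to the positive roots, the roots with $\ell\ge-t$ have weight

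$$\prod_{t_y\le t,\ y\ne z}(1+1/k'_y)=(1+o(1))\,a(t)/a_0,$$

and all roots together have weight $(1+o(1))/a_0$. This settles $x\le0$.

A positive root is uniform among the entries of the ordinary blocks, unless $i_1=0$, which has probability $O(1/h)$. By estimate 1, the expected number of entries of level greater than $t$ which stay free is $k(t)a_0/a(t)+o(h)$. So a positive root has level greater than $t$ with probability $b(t)/a_0+o(1)$.

(b) By estimate 3, two given vertices share a block with probability $O(\sqrt\Sigma)$. Hence the squared block sizes add up to $o(h^2)$ in probability. Apart from a piece of the junction's block, the cycles of $G$ consist of a uniformly random set of $h(G)$ or $h(G)-1$ ordinary blocks. The ratio $h(G)/h$ is bounded away from zero in probability.

Let $p(t)$ and $q(t)$ count the positive and the negative vertices of level greater than $t$, divided by the respective value of $h$. By Chebyshev's inequality, these functions differ by $o(1)$ between $G$ and the rooted frame. By monotonicity, this holds uniformly in $t$.

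Now $-\log a(t)$ is, up to $O(\Sigma)$, the Stieltjes integral of $1/(p-q)$ with respect to $-dq$ over the levels above $t$. Replace the integrand by $1/\max(p-q,\delta)$. By regularity, this changes little in either configuration if $\delta$ is small. The new integrand is Lipschitz in $p-q$ and has bounded variation. Integration by parts shows that the two truncated integrals differ by $o(1)$. So the functions $a$, and with them the functions $b$, agree up to $o(1)$. The proof for $G^+$ is the same. ∎

**Theorem 5.4.** *In the looped model, $\Phi_G(x)\to1/(1+e^x)$ uniformly, in probability.*

**Proof.** The nonincreasing functions $\mathbf R\to[0,1]$ form a compact metric space under local $L^1$ convergence. Pass to a subsequence along which $\Phi_G$ converges in law to some $\Phi$. By Lemma 5.3(b), $\Phi_{G^+}$ and $\Phi_*$ have the same limit.

Let $\psi(x,\Phi)$ be continuous with compact support in $x$. Choose $\epsilon_n\to0$ with $\epsilon_n\ge n^{-1/8}$, so slowly that $\Sigma\le\epsilon_n$ holds with high probability in $G$ and $G^+$. Apply Lemma 5.1 to $\psi$, multiplied by the indicator of $\{\Sigma\le10\epsilon_n,\ h\ge n^{1/4}\}$.

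Where this indicator is 1 at $\pi\cup x$, the insertion changes the profile by $o(1)$, and $I=\Phi_G(-x)+o(1)$. Where it is 0, either $\pi$ lies in a set of vanishing probability, or $x<0$ and $k(|x|)\le\epsilon_n^{-1/2}$. In the latter case, $\Phi_G(-x)=o(1)$. Hence

$$E\int\psi(x,\Phi_{G^+})\,(-d\Phi_{G^+}(x))=E\int\psi(x,\Phi_G)\,\Phi_G(-x)\,\mathbf 1(\ell\ge x)\,dx+o(1).$$

By Lemma 5.3, we may replace $\Phi_G$ by $\Phi_*$ on the right, and then $\mathbf 1(\ell\ge x)$ by $\Phi_*(x)$. In the limit,

$$E\int\psi(x,\Phi)\,(-d\Phi(x))=E\int\psi(x,\Phi)\,\Phi(x)\Phi(-x)\,dx .$$

Since $\psi$ may depend on $\Phi$, it follows that, almost surely,

$$\Phi'(x)=-\Phi(x)\Phi(-x).$$

Lemma 5.3(a) and Corollary 2.3(a) give $\Phi(-\infty)=1$. As $\Phi'$ is integrable, $\Phi(+\infty)=0$. As $\Phi'$ is even, $\Phi(x)+\Phi(-x)=1$. So $\Phi'=-\Phi(1-\Phi)$ and $\Phi(0)=\frac12$, which determines $\Phi$. Monotonicity makes the convergence uniform. ∎

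Call a configuration **typical** if $h\ge n^{1/4}$, $\Sigma\le\epsilon_n$, and $\Phi$ is uniformly within $\epsilon_n$ of $1/(1+e^x)$. Here $\epsilon_n\to0$ sufficiently slowly.

**Corollary 5.5.** *Uniformly over typical configurations, $a_0\to\frac12$, $|S|/h\to2$ and $\rho/h\to\frac83$. In a random cycle frame or nonexceptional rooted frame, the proportion of one-vertex blocks tends to $\log2$ in probability.*

**Proof.** By (5), for bounded and piecewise continuous $\psi$,

$$\frac1h\sum_u\psi(\Phi(-x_u))\to4\int_0^1s\,\psi(s)\,ds .$$

The choice $\psi=1$ gives $|S|/h$. For either sign of $z$, we have $\rho_z=\Phi(-x_z)/a_0+o(1)$, so that $\psi(s)=2s$ gives $\rho/h$.

By estimate 2, a positive vertex $u$ stays alone with probability $(a_0/a(t_u))^2+o(1)$, and two such events are asymptotically independent. Take $\psi(s)=(2s)^{-2}$ for $s>\frac12$, and zero otherwise. ∎

## 6. THE LIMIT LAW

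We now return to the plain model. Put

$$V_n(\eta):=\frac8{3n}\,E^0_{n+1}\Big[\frac{h+\eta}{\omega_h};\ h>\eta\Big].$$

By Corollary 2.3(b), Lemma 4.1(a) remains valid up to constants. In particular, $V_n=O(n^{-1/4})$.

**Lemma 6.1.** *Uniformly for $\eta\equiv n$ with $\log n\le\eta\le n$,*

$$P^0(h(G)=\eta)=\omega_\eta\big(V_n(\eta)+o(n^{-1/4})\big).\tag{11}$$

*For even $n$, fixed even $j\ge2$ and the same $\eta$, and also for $j=\eta=0$,*

$$P^0(h(G)=\eta,\ K=j)=\omega_{\eta,j}\big(2V_n(\eta)+o(n^{-1/4})\big).\tag{12}$$

**Proof.** Apply Lemma 4.2 with $\delta_n=n^{-1/8}$, and with $\mathcal B_n$ the complement of a slightly stricter notion of typicality. In the looped model, exceptional frames and untypical configurations then contribute $o(\omega_\eta n^{-1/4})$.

Given all other data of the frame, the $\eta$ blocks of $G$ are arranged by a uniform odd-cyclic permutation. Hence the condition $K=j$ multiplies all counts by $\omega_{\eta,j}/\omega_\eta$. By Corollary 2.3(b), the discarded frames are negligible in (11) and (12).

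Consider a typical configuration with $h>\eta$. By (7), (8) and Corollary 5.5, it carries

$$(\tfrac83+o(1))\;\beta\,h!\;\omega_\eta\,(h+\eta)\tag{13}$$

nonexceptional frames with $h(G)=\eta$. In the plain model, only those without loops are counted.

If the junction's cycle does not belong to $G$, it can be a loop only for $i_2=0$. This is a fraction $O(1/h)$ of (13). For $\eta\to\infty$, the blocks of $G$ are, with at most one exception, a random sample of the ordinary blocks. So a proportion $\log2+o(1)$ of them have one vertex. By Observation 1.1, a fraction $\frac12+o(1)$ of the frames (13) have no loop.

If we also require $K=j$, the fraction without loops is $1-o(1)$. This is clear for $j=\eta=0$. Otherwise, the expected number of fixed points is $\omega_{\eta-1,j-1}/\omega_{\eta,j}=o(1)$ by (2).

In the same way, the configuration of $G^+$ has the density $(\frac12+o(1))\,Q_{n+1}\beta\,h!\,\omega_h$ on the typical set, with $Q$ taken in the plain model. Divide the counts by this density and use (3). This gives (11) and (12) with the expectation restricted to typical configurations. The restriction can be dropped because $E^0h^2=O(n)$. ∎

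Let $B$ be $\mathrm{Beta}(\frac14,\frac14)$-distributed, and let $Z$ be independent with the Gamma distribution of shape $\frac34$ and scale 1. Put $Y:=(\frac34BZ)^{1/2}$. The duplication formula gives

$$EY^t=\Big(\frac3{16}\Big)^{t/2}\frac{\Gamma(t+\frac12)}{\Gamma(\frac{t+1}2)},\qquad t>-\tfrac12.\tag{14}$$

**Theorem 6.2.** *In the plain model, $h(G)/\sqrt n\to Y$ in distribution.*

**Proof.** Pass to a subsequence along which, for every integer $i$, the variable $h(G_{n+i})/\sqrt n$ converges in law to some $Y_i$. These limits lie in $(0,\infty)$.

Multiply (11) by $\psi(\eta/\sqrt n)$, where $\psi$ is continuous with compact support in $(0,\infty)$. Sum over $\eta$, which runs in steps of two. By (2) and the bound on second moments,

$$E\psi(Y_i)=\frac43\,E\Big[Y_{i+1}^{1/2}\int_0^{Y_{i+1}}\psi(x)\,x^{-1/2}(Y_{i+1}+x)\,dx\Big].$$

By monotone convergence, we may take $\psi(x)=x^t$ with $t\ge0$, and obtain

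$$EY_{i+1}^{t+2}=\frac34\cdot\frac{(t+\frac12)(t+\frac32)}{2t+2}\;EY_i^t .$$

Starting from $t=0$, this determines all even moments of every $Y_i$. The moments (14) obey the same recursion. They determine the law, since $Y^2$ has an exponential moment. ∎

## 7. APPLICATION TO THE ENHANCED PD ALGORITHM

**Theorem 7.1.** *Let the edge costs of $K_n$ satisfy (C), and let $n\to\infty$ through even values.*

*(a) For every fixed even $j\ge0$,*

$$P(K=j)\sim\frac{4\,\Gamma(3/4)}{\Gamma(1/2)}\,(3n)^{-1/4}\,\frac{(\frac14\log n)^j}{j!}.$$

*(b) $EK=\frac14\big(\log\frac{3n}{16}+\gamma\big)+o(1)$.*

*(c) $r^2/(3n)\to BZ$ in distribution.*

**Proof.** First consider exponential costs. Statement (c) follows from Theorem 6.2, Corollary 5.5 and Corollary 2.3(b).

For $\eta=o(\sqrt n)$, formulas (2) and (14) give

$$2V_n(\eta)\sim\frac{16}3\cdot\frac{\Gamma(1/2)}{\sqrt2}\,EY^{3/2}\,n^{-1/4}=\frac{4\,\Gamma(3/4)}{\Gamma(1/2)}\,(3n)^{-1/4}.$$

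With (12), this is (a) for $j=0$. For $j\ge2$, sum (12) over $\log n\le\eta\le\sqrt n/\log n$. On this range, $\sum\omega_{\eta,j}\sim(\frac14\log n)^j/j!$.

For the other values of $\eta$, use Corollary 2.3(b). By Lemma 4.1(a), those below $\sqrt n$ contribute $o(n^{-1/4}\log^jn)$. The same holds for those above $\sqrt n$, where $\omega_{\eta,j}/\omega_\eta=O(n^{-1/4}\log^{j-1}n)$.

For (b), condition on the blocks. By Observation 1.1 and Corollary 5.5, the conditional mean of $K$ is $\frac12(\log2h+\gamma)+o(1)$ in probability. It is always within a constant of $\frac12\log(h+1)$. The variables $\log((h+1)/\sqrt n)$ are uniformly integrable by Lemma 4.1(a), and (14) gives $E\log Y=\frac12(\log\frac3{64}-\gamma)$. This proves (b).

Now let $f$ be general, scaled so that $f(0)=1$. Truncate all costs at $\theta:=n^{-0.9}$. The $\chi^2$-divergence from the truncated exponential model is $O(\theta^3)$ for each edge, and $O(n^{-0.7})$ in total. Hence, for every function $X$ of the truncated costs, the two expectations differ by

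$$O\big(n^{-0.35}(E^0X^2)^{1/2}\big).\tag{15}$$

Consider the event that some optimal dual has all potentials below $\theta/2$. It is the same event for the truncated and the original costs, and on it the two optima coincide. By Lemma 2.2 and (15), its complement has superpolynomially small probability in both models.

Apply (15) to indicators and to $K$. Here $E^0K^2=O(\log^2n)$ by (2), Lemma 3.1 and Corollary 2.3(b). The errors are $o(n^{-1/4})$. ∎

In the balanced network of a perfect matching problem, the odd cycles of the pseudobasic start solution are the $K$ cycles of the fractional optimum. Every augmentation in Step (6) of the enhanced PD algorithm [7] supplies two of the $K$ missing flow units. Thus we have

**Corollary 7.2.** *For perfect matchings in $K_n$ with $n$ even and costs satisfying (C), the enhanced PD algorithm performs $\frac18(\log\frac{3n}{16}+\gamma)+o(1)$ augmentations on average. The start-up alone solves the problem with probability $(2.1013\ldots+o(1))\,n^{-1/4}$.*

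Theorem 5.4 rests on compactness, so we obtain no rates of convergence. We also leave open the corresponding constants for general $f$-factors. There, the junction may have two units of degree inside the frame, and then (3) no longer gives all frames the same weight.

## REFERENCES

[1] D.J. Aldous, The $\zeta(2)$ limit in the random assignment problem. Random Struct Alg 18 (2001), 381–418.

[2] R.P. Anstee, A polynomial algorithm for $b$-matchings: An alternative approach. Inform Process Lett 24 (1987), 153–157.

[3] B. Chin and M. Michelen, The random stable roommates problem typically has no solution. arXiv:2601.07612 (2026).

[4] U. Derigs and A. Metz, On the use of optimal fractional matchings for solving the (integer) matching problem. Computing 36 (1986), 263–270.

[5] M.E. Dyer, A.M. Frieze, and C.J.H. McDiarmid, On linear programs with random costs. Math Program 35 (1986), 3–16.

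[6] P. Flajolet and R. Sedgewick, Analytic combinatorics, Cambridge University Press, Cambridge, 2009.

[7] C. Fremuth-Paeger and D. Jungnickel, Balanced network flows (VII): Primal-dual algorithms. Networks 39 (2002), 35–42.

[8] C. Lucibello, E.M. Malatesta, G. Parisi, and G. Sicuro, The random fractional matching problem. J Stat Mech (2018), 053301; arXiv:1802.02997.

[9] S. Mertens, Random stable matchings. J Stat Mech (2005), P10008.

[10] M. Mézard and G. Parisi, Replicas and optimization. J Physique Lett 46 (1985), L771–L778.

[11] G. Mordant, A central limit theorem for the random assignment problem. arXiv:2608.05123 (2026).

[12] J. Wästlund, The mean field traveling salesman and related problems. Acta Math 204 (2010), 91–150.
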